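\documentclass[leqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\Y}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Viscosity derivatives and uniqueness in $\ell^p$]{Viscosity derivatives determine Lipschitz functions on $\ell^p$ if and only if $p\ge 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The optimal value function of a parametric optimization problem can be studied as a viscosity solution of a system of first-order equations, one for each direction. We ask whether such a system determines its solution when the parameter space is infinite dimensional. For $1<p<2$ we construct distinct Lipschitz functions on $\ell^p$ that vanish outside a ball and have the same Fr\'echet subdifferential and the same Fr\'echet superdifferential at every point. Combined with a theorem of Lindenstrauss, Preiss and Ti\v ser, this shows that the comparison principle for systems with bounded data holds in $\ell^p$, $1<p<\infty$, exactly when $p\ge2$. The construction also gives nowhere Fr\'echet differentiable Lipschitz mappings from $\ell^p$ to $\R^2$ for $1<p<2$, and from $\ell^2$ to $\R^3$.
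\end{abstract}

\maketitle

\section{Introduction}

Let $U$ be an open subset of a real Banach space $\Y$, let $X$ be a subset of another Banach space, and let $f:X\times U\to\R$ be continuous. Given feasible sets $\Phi(u)\subset X$, the parametric problem
\begin{equation}\label{problem}
\text{minimize } f(x,u)\quad\text{subject to } x\in\Phi(u)
\end{equation}
has an optimal value $v(u)$ and a set $S(u)$ of optimal solutions. Ochoa and Vera de Serio \cite{OV} proposed to study $v$ as a viscosity solution of the system
\begin{equation}\label{system}
-\langle\nabla w(u),d\rangle+h(u,d)=0\qquad\text{for all unit } d\in\Y,
\end{equation}
where, writing $D_df_x$ for the one-sided directional derivative of $f_x=f(x,\cdot)$,
\begin{equation}\label{envelope}
h(u,d)=\inf_{x\in S(u)}D_df_x(u).
\end{equation}
They proved that continuous subsolutions are locally Lipschitz when $h$ is bounded below and $\Y$ is reflexive with a smooth norm. Their comparison principle, which identifies $v$ and leads to optimality tests, is confined to $\R^m$ and requires a continuity property of $h$. This leaves open whether uniqueness holds in the generality of the regularity theorem.

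Every Lipschitz function solves a system \eqref{system} with bounded $h$: take for $h$ its upper Dini derivative. So the question contains a basic one about viscosity solutions in Banach spaces. \emph{Do the Fr\'echet sub- and superdifferentials of a Lipschitz function determine it up to a constant?}

Our main result, Theorem \ref{main}, answers this in the negative in $\ell^p$, $1<p<2$. We construct Lipschitz functions $v$ and $g\not\equiv0$, vanishing outside a ball, such that all the functions $v+tg$, $|t|\le1$, have the same sub- and superdifferentials at every point. No viscosity equation in the variables $u$ and $\nabla w$ can tell them apart. The function $v$ is the optimal value of a problem \eqref{problem}, and all the $v+tg$ solve the associated system. The range of $p$ is sharp: by Theorem \ref{threshold}, comparison holds in $\ell^p$ for all bounded $h$ if and only if $p\ge2$.

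The recovery of a function from its subdifferential has a long history. Positive results assume some convexity or semismoothness; see \cite{TZ}, \cite{La} and the references there. For value functions of definable programs in finite dimensions, see \cite{BPT}. General Lipschitz functions, even on the line, are determined neither by their Clarke subdifferential \cite{BW} nor by their proximal subdifferential \cite{Be}. The Fr\'echet subdifferential does determine them in $\R^m$, by Rademacher's theorem. In Asplund spaces, Preiss \cite{P} proved that Lipschitz functions satisfy the mean value inequality with Fr\'echet derivatives. In particular, such a function is constant if its derivative vanishes wherever it exists. This does not settle our question, because the difference of two functions may be differentiable at points where neither of them is.

The closest earlier work concerns common points of differentiability. Lindenstrauss, Preiss and Ti\v ser \cite{LPT} proved that Lipschitz mappings $\ell^p\to\R^m$ have points of Fr\'echet differentiability, with a mean value estimate, when $2\le m\le p$. The positive half of Theorem \ref{threshold} is a direct consequence. For $1<p<m$, examples in \cite{PT} and \cite[Chapter 14]{LPT} show that the divergence in the first $m$ variables may vanish at all points of Fr\'echet differentiability but not at all points of G\^ateaux differentiability. On the other hand, points of $\eps$-Fr\'echet differentiability exist for every $\eps>0$ \cite{LP,JLPS}. The existence of points of differentiability is left open in \cite{LPT}, even for mappings from Hilbert space to $\R^3$. As a by-product of our method, Theorem \ref{nowhere} shows that there may be none.

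We build a mapping into $\R^2$ by adding perturbations at finer and finer scales, as in convex integration. Where its derivative has full rank, we use vector fields of negative divergence; this is the mechanism of the examples in \cite{PT,LPT}. Where the rank is almost one, we perturb orthogonally to the direction of largest stretching, in the spirit of \cite{CPT}. The first operation respects smooth norms of the derivative, whereas the second respects the operator norm. The main new step is to combine them through a sequence of smooth norms tending to the operator norm. A point passes to a later norm only by meeting an oscillation of a fixed size. Two further devices remove the one-sided derivatives and make $g$ locally constant where derivatives must survive.

Section 2 fixes the notation and recalls two known theorems. Section 3 contains the iteration, under an assumption on the available perturbations. In Section 4 we verify that assumption and prove the main result. Section 5 treats the comparison principle and common points of differentiability.

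\section{Notation and preliminaries}

\subsection{Basic notation and definitions}

Throughout, $1<p<\infty$ and $q=p/(p-1)$. We write $\|\cdot\|$ for the norms of $\ell^p$ and $\ell^q$, $|\cdot|$ for the Euclidean norm, and $\nabla$ for the Fr\'echet derivative. The unit vectors of $\ell^p$ are $e_1,e_2,\dots$, the projection onto the first $n$ coordinates is $P_n$, and $Q_nu=u-P_nu$.

Let $\mathcal L$ be the space of bounded linear operators $T:\ell^p\to\R^m$, with adjoints $T^*:\R^m\to\ell^q$. We use the operator norm and the least stretching,
\[
\|T\|=\max_{|\xi|=1}\|T^*\xi\|,\qquad s(T)=\min_{|\xi|=1}\|T^*\xi\|.
\]
Note that $\|TQ_n\|\to0$. For $\xi\in\R^m$ and $a\in\ell^q$, the operator $\xi\otimes a$ sends $u$ to $\langle a,u\rangle\xi$.

The norm of $\ell^p$ is $C^1$ away from the origin, and its square is $C^1$. Each nonzero $a\in\ell^q$ has a \emph{norming vector}, that is, a unit $d\in\ell^p$ with $\langle a,d\rangle=\|a\|$. It has the same support as $a$. For $q\ge2$, the standard bound $2(q-1)$ on the second derivative of the squared norm of $\ell^q$ gives
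\begin{equation}\label{smooth}
\|ta+b\|^2\le t^2\|a\|^2+2t\|a\|\langle b,d\rangle+(q-1)\|b\|^2,\qquad t\in\R,\ b\in\ell^q.
\end{equation}

We fix a $C^1$ function $\omega:[0,\infty)\to[0,1]$ with $\omega=1$ on $[0,1]$, $\omega=0$ on $[2,\infty)$ and $|\omega'|\le2$. We also use the $C^1$ function
\begin{equation}\label{beta}
\beta_n(y)=(1-\|Q_ny\|^2)_+^2,\qquad\text{which satisfies}\quad\|\nabla\beta_n\|\le4\sqrt{\beta_n}.
\end{equation}

\subsection{Viscosity solutions in Banach spaces}

Let $w:U\to\R$. The Fr\'echet superdifferential of $w$ at $u$ is
\[
\J^+w(u)=\Big\{\eta\in\Y^*:\ \limsup_{z\to0}\frac{w(u+z)-w(u)-\langle\eta,z\rangle}{\|z\|}\le0\Big\},
\]
and the subdifferential is $\J^-w(u)=-\J^+(-w)(u)$. We use the following notion of solution, as in \cite{CL,OV}.

\begin{defn}
An upper semicontinuous $w$ is a viscosity subsolution of \eqref{system} if $\langle\eta,d\rangle\ge h(u,d)$ for all $u\in U$, $\eta\in\J^+w(u)$ and unit $d$. A lower semicontinuous $w$ is a supersolution if $\langle\eta,d\rangle\le h(u,d)$ for all $u\in U$, $\eta\in\J^-w(u)$ and unit $d$. A solution is a function that is both.
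\end{defn}

The next two results are needed only in Section 5. The first is in \cite[Theorem 3.52]{M}; compare \cite[Theorem 3.1]{OV}.

\begin{theorem}\label{lip}
Let $\Y$ be reflexive and $C\ge0$. If $w$ is upper semicontinuous in $U$ and $\|\eta\|\le C$ for all $u\in U$ and $\eta\in\J^+w(u)$, then $w$ is locally $C$-Lipschitz.
\end{theorem}

The second is a special case of the mean value estimates in \cite[Chapters 13 and 16]{LPT}.

\begin{theorem}\label{lpt}
Let $\Y=\ell^p$ or $L^p(0,1)$, with $2\le p<\infty$. Let $F:U\to\R^2$ be Lipschitz, $[u_0,u_1]\subset U$ and $\xi\in\R^2$. Then
\[
\xi\cdot(F(u_1)-F(u_0))\le\sup_u\ \xi\cdot\nabla F(u)(u_1-u_0),
\]
where $u$ ranges over the points of $U$ at which $F$ is Fr\'echet differentiable.
\end{theorem}

\section{Construction of a rough Lipschitz mapping}

In this section $\Theta$ is either a nonempty set of linear functionals of norm one on $\R^m$, or the set whose only element is the Euclidean norm. In both cases its elements are sublinear and $1$-Lipschitz. We call $F:\ell^p\to\R^m$ \emph{rough} at $u$ if
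\begin{equation}\label{rough}
\limsup_{z\to0}\frac{\theta\big(F(u+z)-F(u)-\Lambda z\big)}{\|z\|}>0\qquad\text{for all }\theta\in\Theta,\ \Lambda\in\mathcal L.
\end{equation}
In the first case this says that $\J^+(\theta\circ F)(u)=\emptyset$ for all $\theta\in\Theta$. In the second it says that $F$ is not Fr\'echet differentiable at $u$.

\begin{defn}
A pattern of order $n$ is a pair $(\psi,K)$ with the following properties. The mapping $\psi:\ell^p\to\R^m$ is Lipschitz, has bounded support, and vanishes where $\|Q_ny\|\ge2$. The set $K$ is closed, possibly empty, and contained in the open unit ball, and $\psi$ is $C^1$ outside $K$. The gap of the pattern at $y$ is
\[
\Gamma(y)=\inf_{\theta\in\Theta}\ \sup_{y'\in\ell^p}\theta\big(\psi(y')-\psi(y)\big).
\]
\end{defn}

The set $K$ marks the points at which the construction will stop.

\medskip
\noindent\textbf{Condition (H).} There are constants $L\ge1$ and $\eps_0>0$ and, for each $j\ge1$, a number $\eps_j\in(0,\eps_0]$ and a norm $N_j\le\|\cdot\|$ on $\mathcal L$ with the following property. Whenever $j,n\ge1$, $\gamma>0$, $T=TP_n$ and $N_j(T)<1-2^{-j}$, we are given a pattern $(\psi,K)$ of order $n$ such that $\psi$ is $L$-Lipschitz. Moreover, every $y\notin K$ satisfies
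\begin{equation}\label{ceiling}
\|T+\nabla\psi(y)\|\le1-2^{-j-2}
\end{equation}
and at least one of the following:
\begin{enumerate}
\item[(a)] $\Gamma(y)\ge\eps_0$;
\item[(b)] $\Gamma(y)\ge\eps_j$ and $N_j(T+\nabla\psi(y))\le N_j(T)+\gamma$;
\item[(c)] $N_j(T+\nabla\psi(y))\le N_j(T)-\eps_j$.
\end{enumerate}
\medskip

Alternative (a) places no restriction on $N_j$, but its gap does not depend on $j$. This is the basis of the following theorem.

\begin{theorem}\label{tool}
Assume (H). Let $U\subset\ell^p$ be open, let $0<\delta\le1/4$, and let $F_0:\ell^p\to\R^m$ be $C^1$ with $\|\nabla F_0\|<1$ everywhere. There is a Lipschitz mapping $F:\ell^p\to\R^m$ with
\[
|F-F_0|\le\delta\min\{1,\dist(\cdot,U^c)^2\}
\]
such that at each $u\in U$ one of the following holds:
\begin{enumerate}
\item[(i)] $F$ is rough at $u$;
\item[(ii)] for some $T$ and a pattern $(\psi,K)$ that (H) assigns to it, some $y\in K$ and some $\rho>0$,
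\[
F(u+z)-F(u)=Tz+\rho\big(\psi(y+z/\rho)-\psi(y)\big)+O(\|z\|^2)\quad\text{as }z\to0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\Omega_0=U$ and $r_0=\delta\min\{1,\dist(\cdot,U^c)\}$. We construct decreasing open sets $\Omega_k$, functions $r_k\ge0$ that are positive and continuous on $\Omega_k$, and $(L+2)$-Lipschitz mappings $F_k$ that are $C^1$ on $\Omega_k$ with $\|\nabla F_k\|<1$ there. Suppose this has been done up to the index $k-1$.

\smallskip
\emph{Step 1: cells.} For $\bar u\in\Omega_{k-1}$, let $j$ be the least positive integer with $N_j(\nabla F_{k-1}(\bar u))<1-2^{-j}$. Choose $\gamma>0$ with
\begin{equation}\label{gamma}
20\gamma<\min\big\{2^{-k},\ 2^{-j-2},\ \eps_j,\ 1-2^{-j}-N_j(\nabla F_{k-1}(\bar u))\big\}.
\end{equation}
Next choose $n\ge k$ and an open ball $B\subset\Omega_{k-1}$ centered at $\bar u$ such that, for $T=\nabla F_{k-1}(\bar u)P_n$ and all $u\in B$,
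\begin{equation}\label{ball}
\|\nabla F_{k-1}(u)-T\|<\gamma,\qquad
\diam B\le\min\{r_{k-1}(u),\dist(u,\Omega_{k-1}^c)\}^2.
\end{equation}
Then $\|T\|<1$ and $N_j(T)<1-2^{-j}$, so (H) provides a pattern $(\psi,K)$.

Countably many of these balls, say $B_1,B_2,\dots$, cover $\Omega_{k-1}$. The \emph{cells of stage $k$} are the nonempty sets among the disjoint open sets $B_i\setminus\bigcup_{l<i}\overline{B_l}$. Each cell inherits the data $\bar u,j,\gamma,n,T,\psi,K$ of its ball.

\smallskip
\emph{Step 2: placing the pattern in a cell.} Fix a cell $V$. Take $R\ge10$ so large that the support of $\psi$ lies in
\[
E=\{y:\ \|y\|\le R,\ \|Q_ny\|\le2\}.
\]
Note that $|\psi|\le2L$ and that $\psi(E)$ is the whole range of $\psi$. On $V$ define
\[
r_k(u)=r(u)=\frac{\gamma}{100R^2L}\dist(u,V^c).
\]
If $u\in V$ and $\|u'-u\|\le2Rr(u)$, then
\begin{equation}\label{slow}
u'\in V,\qquad |r(u')-r(u)|\le\frac{\gamma}{50RL}\,r(u).
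\end{equation}

Let $(z_i)$ be a dense sequence in $V$ and $\rho_i=r(z_i)$. Define inductively $u_i=z_i+10\rho_ie_{n_i}$. Here $n_i>n$ is so large that the $n_i$-th coordinates of $z_i,u_1,\dots,u_{i-1}$ have modulus less than $\rho_i/2$. Thus
\[
\|Q_n(u_i-u_l)\|\ge9\rho_i\qquad\text{for } l<i.
\]
By \eqref{slow}, the closed sets $E_i=u_i+\rho_iE$ lie in $V$.

For $u\in V$, the ball with center $u$ and radius $r(u)$ meets at most one $E_i$. Indeed, suppose it meets $E_i$ and $E_l$, with $l<i$. By \eqref{slow}, both $\rho_i$ and $\rho_l$ lie between $0.9r(u)$ and $1.1r(u)$. This contradicts $9\rho_i\le\|Q_n(u_i-u_l)\|\le2\rho_i+2\rho_l+2r(u)$. So the $E_i$ are disjoint and locally finite in $V$.

For $u\in E_i$ put $y(u)=(u-u_i)/\rho_i$ and
\begin{equation}\label{defF}
\begin{split}
F_k(u)={}&F_{k-1}(u)+\rho_i\psi(y(u))\\
&-\omega(\|y(u)\|)\big(F_{k-1}(u)-F_{k-1}(u_i)-T(u-u_i)\big).
\end{split}
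\end{equation}
At the other points of $V$ put $F_k=F_{k-1}$ and $y(u)=3e_{n+1}$. Both added terms in \eqref{defF} vanish when $(u-u_i)/\rho_i\notin E$. By \eqref{ball}, the last term is bounded by $2\gamma\rho_i$ and its derivative by $5\gamma$. Using \eqref{slow}, we get for $u\in V$
\begin{align}
&|F_k(u)-F_{k-1}(u)-r(u)\psi(y(u))|\le3\gamma r(u),\label{value}\\
&\|\nabla F_k(u)-T-\nabla\psi(y(u))\|\le6\gamma\qquad\text{if } y(u)\notin K.\label{deriv}
\end{align}

The key property of the placement is that every value of $\psi$ is visible from every point of $V$. Precisely, for each $u\in V$ and $y'\in E$ there is $u'\in V$ with
\begin{equation}\label{witness}
y(u')=y',\qquad\|u'-u\|\le13r(u),\qquad\|P_n(u'-u)\|\le\gamma r(u).
\end{equation}
To see this, choose $z_i$ within $\gamma r(u)/2$ of the point $z=u-r(u)P_ny'\in V$, and let $u'=u_i+\rho_iy'$. Then
\[
u'-u=(z_i-z)+(\rho_i-r(u))P_ny'+\rho_i(10e_{n_i}+Q_ny'),
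\]
and \eqref{witness} follows from \eqref{slow}. For this $u'$, \eqref{value} and \eqref{slow} give
\begin{equation}\label{w1}
|F_k(u')-F_{k-1}(u')-r(u)\psi(y')|\le4\gamma r(u).
\end{equation}
Since $T=TP_n$, \eqref{ball} and \eqref{witness} give $|F_{k-1}(u')-F_{k-1}(u)|\le14\gamma r(u)$. Hence
\begin{equation}\label{w2}
\big|F_k(u')-F_k(u)-r(u)\big(\psi(y')-\psi(y(u))\big)\big|\le21\gamma r(u).
\end{equation}

\smallskip
\emph{Step 3: the limit.} Perform Step 2 in every cell. Outside the cells put $F_k=F_{k-1}$ and $r_k=0$. Let $\Omega_k$ consist of the points $u$ of the cells with $y(u)\notin K$. This set is open. On it $F_k$ is $C^1$, and $\|\nabla F_k\|<1$ by \eqref{ceiling}, \eqref{gamma} and \eqref{deriv}.

If $F_{k-1}$ is modified on only finitely many of the sets $E_i$, the result is locally $(L+2)$-Lipschitz at every point of $\ell^p$, hence $(L+2)$-Lipschitz. Since $F_k$ is a pointwise limit of such mappings, it has the same bound. This completes the induction.

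By \eqref{value}, both $r_k$ and $|F_k-F_{k-1}|$ are at most $\dist(\cdot,V^c)$ on a cell $V$. So \eqref{ball} bounds them everywhere by $\min\{r_{k-1},\dist(\cdot,\Omega_{k-1}^c)\}^2$. As $r_0\le1/4$, the $F_k$ converge uniformly to a Lipschitz mapping $F$, and
\begin{equation}\label{tail}
|F-F_k|\le2\min\{r_k,\dist(\cdot,\Omega_k^c)\}^2,\qquad k\ge0.
\end{equation}
For $k=0$ this gives the asserted bound on $F-F_0$.

Now fix $u\in U$. Suppose first that, at some stage $k$, the point $u$ lies in a cell and $y(u)\in K$. The cutoff in \eqref{defF} equals $1$ near $u$, and $u\notin\Omega_k$. Thus \eqref{defF} and \eqref{tail} give (ii). Two cases remain.

\smallskip
\emph{Step 4: points of $\bigcap_k\Omega_k$.} Let $V_k$ be the cell of stage $k$ that contains $u$, and mark its data with the index $k$. Put $A_k=\nabla F_{k-1}(\bar u_k)$ and $t_k=r_k(u)$, so that $t_k\to0$. The ball defining $V_{k+1}$ is connected, lies in $\Omega_k$ and contains $u$. Hence $\bar u_{k+1}\in V_k\cap\Omega_k$, and $\|\bar u_{k+1}-u\|\le t_k^2$ by \eqref{ball}.

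Apply the alternatives of (H) to the pattern of $V_k$ at the point $y_k=y(\bar u_{k+1})$. With $j=j_k$, \eqref{gamma}, \eqref{ball} and \eqref{deriv} show that
\[
N_j(A_{k+1})\le
\begin{cases}
N_j(A_k)+8\gamma_k&\text{in case (b)},\\
N_j(A_k)-\eps_j/2&\text{in case (c)}.
\end{cases}
\]
In both cases $j_{k+1}\le j_k$, by \eqref{gamma}.

Suppose that (a) occurs only finitely often. Then $j_k$ is eventually equal to some $j$. Since $N_j\ge0$ and $\sum\gamma_k<\infty$, case (c) also occurs only finitely often, so (b) holds for all large $k$. Therefore, whether or not (a) occurs infinitely often, there is $\eps>0$ such that $\Gamma(y_k)\ge\eps$ for infinitely many $k$.

Fix $\theta\in\Theta$. For these $k$, choose $y'\in E$ with $\theta(\psi(y')-\psi(y_k))\ge\eps/2$. Let $u_k'$ be the point given by \eqref{witness} for $\bar u_{k+1}$ and $y'$. The values of $r_k$ at $\bar u_{k+1}$ and at $u'_k$ are $(1+o(1))t_k$. Using \eqref{w2}, \eqref{tail}, and the fact that $n\ge k$ at stage $k$, we obtain for large $k$
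\[
\|u_k'-u\|\le14t_k,\qquad\|P_k(u_k'-u)\|=o(t_k),\qquad
\theta\big(F(u_k')-F(u)\big)\ge\tfrac{\eps}{3}t_k.
\]
Every $\Lambda\in\mathcal L$ satisfies $\|\Lambda Q_k\|\to0$, so $\Lambda(u'_k-u)=o(t_k)$. This proves \eqref{rough}.

\smallskip
\emph{Step 5: points of $\Omega_{k-1}$ that lie in no cell of stage $k$.} Here $F(u)=F_k(u)=F_{k-1}(u)$, and $|F-F_k|(u+z)\le2\|z\|^2$ by \eqref{tail}. Suppose that \eqref{rough} fails for some $\theta$ and $\Lambda$.

For each unit $d$, there are arbitrarily small $t>0$ such that $u+td$ lies in none of the sets $E_i$ of this stage. Otherwise a segment $\{u+td:0<t<t_0\}$ would, by connectedness, lie in one cell and in one $E_i$. The closed set $E_i$ would then contain $u$, which is false. For these $t$ we have $F_k(u+td)=F_{k-1}(u+td)$. Hence $\theta((\nabla F_{k-1}(u)-\Lambda)d)\le0$. Applying this to $-d$ and using sublinearity, we get
\begin{equation}\label{contra}
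\theta\big(F_k(u+z)-F_{k-1}(u+z)\big)\le o(\|z\|)\qquad\text{as } z\to0.
\end{equation}

The point $u$ belongs to some ball $B_i$. Every point of $B_i$ outside the spheres $\partial B_1,\dots,\partial B_{i-1}$ lies in one of the first $i$ cells. Choose a unit $d$ that is tangent to none of those spheres that pass through $u$. For some $c>0$ and all small $t>0$, the ball with center $u+td$ and radius $ct$ misses all the spheres, so it lies in a single cell. Along a sequence $t\to0$ this is the same cell $V$, and then $c't\le r(u+td)\le t$ for some $c'>0$.

Consider the pattern of $V$. Outside its support (c) is impossible, so the gap there is at least $\eps_j$. Thus $\theta(\psi(y'))\ge\eps_j/2$ for some $y'\in E$. Apply \eqref{witness} and \eqref{w1} at $u+td$. By \eqref{gamma}, we obtain points $u'$ with $\|u'-u\|\le14t$ and
\[
\theta\big(F_k(u')-F_{k-1}(u')\big)\ge c'\eps_jt/4.
\]
This contradicts \eqref{contra}. So $F$ is rough at $u$.
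\end{proof}

\section{Distinct functions with the same viscosity derivatives}

We verify (H) with three kinds of patterns. The norms $N_j$ will be chosen among
\[
M_\nu(T)=\Big(\int_{|\xi|=1}\|T^*\xi\|^\nu\,d\xi\Big)^{1/\nu},\qquad\nu\in\{q,2q,3q,\dots\},
\]
where $d\xi$ is the rotation invariant probability on the unit sphere of $\R^m$.

Let $T\ne0$, let $\xi_0$ be a unit vector with $\|T^*\xi_0\|=\|T\|$, and let $d$ be the norming vector of $T^*\xi_0$. Since $\xi_0\cdot Td=\|T\|\ge|Td|$, we have
\begin{equation}\label{top}
Td=\|T\|\xi_0,\qquad\text{and hence}\qquad\|T^*\xi\|\ge\|T\|\,|\xi\cdot\xi_0|.
\end{equation}
Consequently $c_\nu\|T\|\le M_\nu(T)\le\|T\|$ for all $T$, with constants $c_\nu\to1$ as $\nu\to\infty$.

The first lemma deals with operators of full rank. It is the only place where the strict inequality $p<2$ is needed.

\begin{lemma}\label{full}
Let $q\ge2$ and $(m-1)q>m$. Given $\nu$ and $\sigma>0$, there is $\eps>0$ with the following property. If $T=TP_n$, $\|T\|\le1$, $s(T)\ge\sigma$ and $\gamma>0$, then there is a pattern $(\psi,\emptyset)$ of order $n$ whose range contains the sphere $\{|\zeta|=2\eps\}$ and which satisfies
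\begin{equation}\label{fullineq}
M_\nu(T+\nabla\psi(y))\le M_\nu(T)-\frac{|\psi(y)|^q}{\nu}+\gamma\qquad\text{for all } y.
\end{equation}
\end{lemma}

\begin{proof}
The constants $C$ below depend only on $m,q,\nu,\sigma$. Put $I=M_\nu^\nu$, and let $J:\ell^q\to\ell^p$ be the gradient of $\|\cdot\|^\nu$. Since $q\ge2$ and $\nu/q$ is an integer, $J$ is Lipschitz on bounded sets. It is odd and monotone, it preserves supports, and $\langle a,J(a)\rangle=\nu\|a\|^\nu$. Define $A:\R^m\to\ell^p$ by
\[
A\zeta=\int(\xi\cdot\zeta)\,J(T^*\xi)\,d\xi.
\]
Then $Q_nA=0$, and the derivative of $I$ at $T$ is $H\mapsto\tr(HA)$.

Let $H\in\mathcal L$ have $\|H\|\le1$, and write $H_1=HP_n$ and $H_2=HQ_n$. Since the supports are disjoint,
$\|(T+H)^*\xi\|^q=\|(T+H_1)^*\xi\|^q+\|H_2^*\xi\|^q$. Therefore
\begin{equation}\label{taylor}
I(T+H)\le I(T)+\tr(H_1A)+C\big(\|H_1\|^2+\|H_2\|^q\big).
\end{equation}

Next we show that the matrix $TA$ has a bounded inverse. For unit $\zeta$, use the reflection $\bar\xi=\xi-2(\xi\cdot\zeta)\zeta$ to write
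\[
\zeta\cdot TA\zeta=\frac14\int\big\langle T^*\xi-T^*\bar\xi,\ J(T^*\xi)-J(T^*\bar\xi)\big\rangle\,d\xi.
\]
The integrand is nonnegative and $C$-Lipschitz in $\xi$. At $\xi=\zeta$ it equals $4\nu\|T^*\zeta\|^\nu\ge4\nu\sigma^\nu$. Hence $\zeta\cdot TA\zeta\ge1/C$. It follows that $Z=(TA)^{-1}T$ satisfies $\|Z\|\le C$ and $Z=ZP_n$, and that $ZA$ is the identity of $\R^m$.

Let $\alpha=\min\{2m,(m-1)q\}$, so that $\alpha>m$. On $\R^m$ define
\[
W(z)=(1+|z|^2)^{-\alpha/2},\qquad\chi(z)=-z\int_0^1t^{m-1}W(tz)\,dt.
\]
The field $\chi$ is smooth and $\operatorname{div}\chi=-W$. Because $\alpha>m$, we have $|\chi|\le C(1+|z|)^{1-m}$ and $\|\nabla\chi\|\le C(1+|z|)^{-m}$. Thus
\begin{equation}\label{field}
\|\nabla\chi\|^2+|\chi|^q\le CW.
\end{equation}

For small $\tau>0$ and large $R$, put
\[
b(y)=\omega(\|P_ny\|/R)\,\beta_n(y),\qquad\psi(y)=\tau\,b(y)\,\chi(Zy).
\]
Then $\nabla\psi(y)$ differs by at most $C/R$ from $H=H_1+H_2$, where
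\[
H_1=\tau b(y)\,\nabla\chi(Zy)\,Z,\qquad
H_2=\tau\,\omega(\|P_ny\|/R)\,\chi(Zy)\otimes\nabla\beta_n(y).
\]
We have $\tr(H_1A)=-\tau b(y)W(Zy)$. By \eqref{beta}, \eqref{field} and $q\ge2$,
\[
\|H_1\|^2+\|H_2\|^q+|\psi(y)|^q\le C\tau^2b(y)W(Zy).
\]
So \eqref{taylor} gives $I(T+H)\le I(T)-|\psi(y)|^q$ for a suitable $\tau=\tau(m,q,\nu,\sigma)$. Since $I(T)\le1$, this implies $M_\nu(T+H)\le M_\nu(T)-|\psi(y)|^q/\nu$. Taking $R$ large yields \eqref{fullineq}.

Finally, if $R\ge\|A\|$ and $|z|=1$, then $\psi(Az)=\tau\chi(z)$. These values fill a sphere about the origin whose radius depends only on $m,q,\nu,\sigma$.
\end{proof}

The second lemma deals with operators close to rank one. It produces an oscillation of fixed size at an arbitrarily small cost in the operator norm. Wherever the perturbation is not small, that norm decreases.

\begin{lemma}\label{one}
Let $m=2$ and $q\ge2$. There are $\sigma,\tau\in(0,1)$ and, for each $\delta>0$, a number $\kappa(\delta)\in(0,\delta]$ with the following property. Let $T=TP_n$ satisfy $1/28\le\|T\|\le1$ and $s(T)<\sigma$. Let $\xi_0,\xi_1$ be an orthonormal basis with $\|T^*\xi_0\|=\|T\|$. Then $\|T^*\xi_1\|\le\|T\|/44$, and there is a pattern $(\psi,\emptyset)$ of order $n$ such that:
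\begin{enumerate}
\item[(i)] $\|T+\nabla\psi\|\le\|T\|+\delta$ everywhere;
\item[(ii)] $\psi$ takes values within $\delta$ of each of the two points $\pm\tau\xi_1/4$;
\item[(iii)] at every $y$, either $|\psi(y)|\le\delta$ or $\|T+\nabla\psi(y)\|\le\|T\|-\kappa(\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\sigma,\tau>0$ so that
\[
3\sigma\le(28\cdot44)^{-1},\qquad(q-1)(3\sigma+7\tau)^2\le\tfrac12\,28^{-2}.
\]
Put $a=T^*\xi_0$ and $b=T^*\xi_1$, and let $d$ be the norming vector of $a$. Then $d=P_nd$, and $\langle b,d\rangle=0$ by \eqref{top}. For some $t$ we have $\|a\cos t+b\sin t\|<\sigma$. By \eqref{top}, $\|T\|\,|\cos t|<\sigma$. Hence $\|b\|\,|\sin t|<2\sigma$ and $|\sin t|>2/3$. So $\|b\|\le3\sigma\le\|T\|/44$.

For $R\ge1$, and with $y_{n+1}$ the $(n+1)$-st coordinate of $y$, define
\[
\phi(y)=\tau\,\omega(\|P_ny\|/R)\,\beta_n(y)\,y_{n+1},\qquad G(y)=Ty+\phi(y)\xi_1.
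\]
The function $\phi$ takes the values $\pm\tau/4$. Also $\|\nabla\phi\|\le7\tau$ and $|\langle\nabla\phi,d\rangle|\le1/R$. Inequality \eqref{smooth} now gives, for all $t$,
\begin{align*}
\|a\cos t+(b+\nabla\phi)\sin t\|^2
&\le\|T\|^2\cos^2t+\frac{2\|T\|\,|\sin t|}{R}+\frac{\|T\|^2\sin^2t}{2}\\
&\le\|T\|^2+2R^{-2}.
\end{align*}
Thus $\|\nabla G\|\le\|T\|+28R^{-2}$.

Let $\tilde\omega(y)=\omega(\|P_ny\|/(2R))\,\omega(\|Q_ny\|)$. This function equals $1$ on the support of $\phi$ and has $\|\nabla\tilde\omega\|\le3$. On its support $|G|\le5R$. Define $\psi$ by
\[
Ty+\psi(y)=\big(1-R^{-3/2}\tilde\omega(y)\big)G(y).
\]
Then
\[
|\psi-\phi\,\xi_1|\le5R^{-1/2},\qquad\|T+\nabla\psi\|\le\|T\|+28R^{-2}+15R^{-1/2}.
\]
Near a point where $\phi\ne0$ we have $\tilde\omega=1$, so at such a point
\[
\|T+\nabla\psi\|\le(1-R^{-3/2})(\|T\|+28R^{-2})\le\|T\|-\tfrac1{28}R^{-3/2}+28R^{-2}.
\]
All three assertions follow on choosing $R$ large in terms of $\delta$.
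\end{proof}

For the rest of the section $m=2$. We put
\[
\lambda_c=(10,1+c),\qquad\Theta=\{\pm\lambda_c/|\lambda_c|:\ |c|\le1/8\},
\]
identifying vectors with linear functionals. The preceding pattern is of no use when $\xi_1$ is almost orthogonal to the $\lambda_c$. In that case we make the second coordinate constant on a convex body and stop the construction there.

\begin{lemma}\label{stop}
Let $T$ have rows $a_1,a_2\in\ell^q$ and $\|T\|\le1$. Assume that $\|T\|\le1/28$ or $\|a_1-10a_2\|\le\|T\|/2$. There is a pair $(\psi,K)$ that is a pattern of every order, with Lipschitz constant bounded by an absolute constant, such that:
\begin{enumerate}
\item[(i)] $\|T+\nabla\psi(y)\|\le\max\{\|T\|,1/2\}$ and $\Gamma(y)\ge1/50$ for $y\notin K$;
\item[(ii)] for $y\in K$, the sets $\J^\pm\big(\lambda_c\cdot(T+\psi)\big)(y)$ do not depend on $c\in[-1/8,1/8]$.
\end{enumerate}
\end{lemma}

\begin{proof}
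We construct $\psi$ and $K$ inside the closed ball of radius $44$, with $\Gamma\ge1$ outside $K$. Replacing them by $\psi(50\,\cdot)/50$ and $K/50$ then gives the lemma.

Write $a_2=\|a_2\|a$ with $\|a\|=1$. Put
\[
\pi(y)=|\langle a,y\rangle|+\|y\|/44,\qquad K=\{\pi\le1\},\qquad\rho(y)=1-\|y\|/44.
\]
Let $\mu$ be the odd function with $\mu(t)=t$ on $[0,1]$ and $\mu(t)=\frac14(3-t)_+^2$ for $t\ge1$. Define $\phi(y)=\rho(y)\,\mu(\langle a,y\rangle/\rho(y))$ where $\rho>0$, and $\phi=0$ elsewhere. Then $\phi$ is $2$-Lipschitz, $|\phi|\le1$, and $\phi(y)=\langle a,y\rangle$ on $K$.

Outside $K$ the function $\phi$ is $C^1$. For $|t|>1$ we have $-1\le\mu'(t)\le0$ and $|\mu(t)-t\mu'(t)|\le4|\mu'(t)|$. So at each point outside $K$,
\[
\nabla\phi=-\ell\,(a+\eta)\qquad\text{for some }\ell\in[0,1],\ \|\eta\|\le1/11.
\]
With a large absolute constant $M$, define
\[
\psi(y)=\|a_2\|\,\phi(y)\,(10,-1)+M\,\vartheta(1-\pi(y))\,(1,0),
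\]
where $\vartheta(t)=t\sin\log t$ for $t>0$ and $\vartheta(t)=0$ for $t\le0$. The function $\vartheta$ is Lipschitz, and the second term vanishes outside $K$.

Outside $K$, the operator $T+\nabla\psi$ is a convex combination of $T$ and
\[
T+\|a_2\|\,(-10,1)\otimes(a+\eta).
\]
The latter has norm at most $\|a_1-10a_2\|+3\|a_2\|$. If $\|T\|\le1/28$, this is at most $14\|T\|\le1/2$. In the other case $10\|a_2\|\le\frac32\|T\|$, so it is at most $\|T\|$. Moreover, the first term of $\psi$ is bounded by $11$, while $\vartheta$ takes both signs on $(0,1]$. Hence $\Gamma\ge1$ outside $K$ when $M$ is large. This proves (i).

The second coordinate of $T+\psi$ vanishes on $K$, which gives (ii) at interior points. Now let $\pi(y)=1$ and $w=\lambda_c\cdot(T+\psi)$. For $0<t<1$,
\[
\big|w((1-t)y)+w((1+t)y)-2w(y)-10Mt\sin\log t\big|\le Ct,
\]
where $C$ is absolute and independent of $M$. Take $10M>C$. Then this second difference, divided by $t$, has a positive upper limit and a negative lower limit as $t\to0$. So $\J^+w(y)=\J^-w(y)=\emptyset$ for every $c$.
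\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $1<p<2$. There are Lipschitz functions $v,g:\ell^p\to\R$, vanishing outside the open unit ball, such that $g(0)>0$ and
\[
\J^+(v+tg)(u)=\J^+v(u),\qquad\J^-(v+tg)(u)=\J^-v(u)
\]
for every $u\in\ell^p$ and every $t\in[-1,1]$.
\end{theorem}

\begin{proof}
We first verify (H). Take $\sigma,\tau,\kappa$ from Lemma \ref{one}, and set
\[
\eps_0=\tau/1100,\qquad\delta_j=\min\{\eps_0,2^{-j-2}\},\qquad\kappa_j=\kappa(\delta_j).
\]
Choose $\nu_j$ so large that $N_j=M_{\nu_j}$ satisfies $N_j\ge(1-\kappa_j/2)\|\cdot\|$. Then
\begin{equation}\label{level}
N_j(T)<1-2^{-j}\quad\Longrightarrow\quad\|T\|\le1-2^{-j-1}.
\end{equation}
Since $q>2$, Lemma \ref{full} applies with $m=2$. Let $\eps$ be its constant for $\nu_j$ and $\sigma$, and put
\[
\eps_j=\min\{\eps_0,\ \kappa_j/2,\ \eps,\ \eps^q/(2\nu_j)\}.
\]
Let $T=TP_n$ have rows $a_1,a_2$ and satisfy $N_j(T)<1-2^{-j}$, and let $\gamma>0$.

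\smallskip
\emph{Case 1: $s(T)\ge\sigma$.} We may decrease $\gamma$ so that $\gamma\le\eps^q/(2\nu_j)$ and $N_j(T)+\gamma<1-2^{-j}$. Take the pattern of Lemma \ref{full}. Then \eqref{ceiling} follows from \eqref{fullineq} and \eqref{level}. If $|\psi(y)|\le\eps$, then $\Gamma(y)\ge\eps$ and (b) holds. Otherwise \eqref{fullineq} gives (c).

\smallskip
\emph{Case 2: $s(T)<\sigma$, and $T$ satisfies the assumption of Lemma \ref{stop}.} The pattern of that lemma satisfies \eqref{ceiling} and (a).

\smallskip
\emph{Case 3: $s(T)<\sigma$, $\|T\|>1/28$ and $\|a_1-10a_2\|>\|T\|/2$.} Take the pattern of Lemma \ref{one} with $\delta=\delta_j$. It satisfies \eqref{ceiling}, by \eqref{level}. For $\zeta=(1,-10)$,
\[
\tfrac12\|T\|<\|T^*\zeta\|\le|\zeta\cdot\xi_0|\,\|T\|+\tfrac{11}{44}\|T\|,
\]
so $|\zeta\cdot\xi_0|>1/4$. Since $\lambda_0$ is $\zeta$ rotated by a right angle, $|\lambda_0\cdot\xi_1|>1/4$. Therefore $|\theta(\xi_1)|\ge1/88$ for all $\theta\in\Theta$. If $|\psi(y)|\le\delta_j$, then $\Gamma(y)\ge\tau/352-2\delta_j\ge\eps_0$, and (a) holds. Otherwise
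\[
N_j(T+\nabla\psi(y))\le\|T\|-\kappa_j\le N_j(T)-\kappa_j/2,
\]
and (c) holds.

\smallskip
In Cases 1 and 3, $\psi$ is $2$-Lipschitz by \eqref{ceiling}. Thus (H) is satisfied, and $K$ is nonempty only in Case 2.

Apply Theorem \ref{tool} with $U$ the open unit ball, $\delta=1/16$ and $F_0(u)=\big(0,\frac18\omega(2\|u\|)\big)$. Write $F=(F^1,F^2)$, and put
\[
v=10F^1+F^2,\qquad g=F^2/8.
\]
Then $g(0)>0$ and $v+tg=\lambda_{t/8}\cdot F$. At points outside $U$, the mapping $F$ vanishes and has Fr\'echet derivative zero. At points where $F$ is rough, all the sets $\J^\pm(v+tg)(u)$ are empty. At the remaining points Theorem \ref{tool}(ii) holds. There these sets equal $\J^\pm(\lambda_{t/8}\cdot(T+\psi))(y)$ for some $y\in K$, and they do not depend on $t$ by Lemma \ref{stop}.
\end{proof}

\begin{corollary}\label{valuefn}
Let $\Y=\ell^p$ with $1<p<2$. There is a problem \eqref{problem}, with a fixed feasible set and nonempty optimal sets, whose optimal value is the function $v$ of Theorem \ref{main} and for which \eqref{envelope} is bounded. All the functions $v+tg$, $|t|\le1$, are viscosity solutions of its system \eqref{system}.
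\end{corollary}

\begin{proof}
In the Banach space of bounded continuous functions on $\ell^p$, let $X$ consist of the functions $x\ge v$ that have one-sided directional derivatives everywhere. Put $\Phi(u)=X$ and $f(x,u)=x(u)$.

Let $C$ be a Lipschitz constant of $v$. For each $u$, the function $\min\{v(u)+C\|\cdot-u\|,\ \sup v\}$ belongs to $X$ and agrees with $v$ at $u$. So $v$ is the optimal value, $S(u)\neq\emptyset$, and $h\le C$. Each $x\in S(u)$ touches $v$ from above at $u$. Hence $h\ge-C$, and $h(u,d)\ge\langle\eta,d\rangle$ for all $\eta\in\J^-v(u)$.

Now let $\eta\in\J^+v(u)$. Choose a continuous nondecreasing function $\mu\ge0$ with $\mu(0)=0$ and
\[
v(u+z)-v(u)-\langle\eta,z\rangle\le\mu(\|z\|)\,\|z\|\qquad\text{for all } z.
\]
The function
\[
x(u+z)=\min\Big\{v(u)+\langle\eta,z\rangle+\int_0^{2\|z\|}\mu(t)\,dt,\ \ \sup v\Big\}
\]
belongs to $S(u)$, so $h(u,d)\le\langle\eta,d\rangle$. Thus $v$ is a viscosity solution, and by Theorem \ref{main} so is $v+tg$.
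\end{proof}

\begin{remark}
This problem satisfies the hypotheses of the regularity theorem \cite[Theorem 3.1]{OV}. It lacks the compactness and continuity assumed in the finite dimensional uniqueness theorem of that paper.
\end{remark}

\section{Comparison and differentiability}

\subsection{The exact range of the comparison principle}

\begin{theorem}\label{threshold}
Let $\Y=\ell^p$ with $1<p<\infty$. The following are equivalent:
\begin{enumerate}
\item[(i)] $p\ge2$.
\item[(ii)] Let $U$ be bounded and open, and let $h$ be bounded. If $w_1,w_2\in C(\overline U)$ are a subsolution and a supersolution of \eqref{system} with $w_1\le w_2$ on $\partial U$, then $w_1\le w_2$ in $U$.
\item[(iii)] Two locally Lipschitz functions on a connected open set differ by a constant whenever $\J^-w_1(u)\subset\J^-w_2(u)$ for all $u$.
\item[(iv)] Two Lipschitz functions on $\Y$ differ by a constant whenever they have the same subdifferential and the same superdifferential at every point.
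\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). In (ii), the functions $w_1$ and $w_2$ are locally Lipschitz, by Theorem \ref{lip} applied to $w_1$ and $-w_2$. At a common point of differentiability,
\[
\langle\nabla w_1,d\rangle\ge h(u,d)\ge\langle\nabla w_2,d\rangle\qquad\text{for all unit } d,
\]
so $\nabla w_1=\nabla w_2$. The same equality holds at such points under the assumption in (iii). Theorem \ref{lpt}, applied on small balls to $F=(w_1,w_2)$ and $\xi=\pm(1,-1)$, shows that $w_1-w_2$ is locally constant. This gives (iii). It also gives (ii), since each component of $U$ has a nonempty boundary contained in $\partial U$.

Clearly (iii) implies (iv). If $p<2$, then (iv) fails by Theorem \ref{main}. Also (ii) fails in the unit ball for $w_1=v+g$ and $w_2=v$, by Corollary \ref{valuefn}.
\end{proof}

\begin{remark}
Statements (iii) and (iv) fail in every Banach space that admits a bounded linear surjection $Q$ onto $\ell^p$ for some $1<p<2$. Indeed, an element of $\J^\pm(w\circ Q)(u)$ vanishes on $\ker Q$, and the open mapping theorem gives $\J^\pm(w\circ Q)(u)=Q^*\J^\pm w(Qu)$. Since $\ell^p$ is complemented in $L^p(0,1)$, statements (i), (iii) and (iv) are also equivalent for $\Y=L^p(0,1)$.
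\end{remark}

For objectives that are Fr\'echet differentiable in the parameter, uniqueness is restored in every reflexive space, with no continuity of $h$.

\begin{proposition}
Let $\Y$ be reflexive and $U$ connected. Suppose that the feasible set is fixed, that $v$ is continuous, that $S(u)\ne\emptyset$ for all $u$, that each $f_x$ is Fr\'echet differentiable, and that \eqref{envelope} is finite. Then every subsolution $w$ of \eqref{system} differs from $v$ by a constant.
\end{proposition}

\begin{proof}
Let $\eta\in\J^+(w-v)(u)$. For $x\in S(u)$ we have $\nabla f_x(u)\in\J^+v(u)$, so $\eta+\nabla f_x(u)\in\J^+w(u)$. Hence $\langle\eta,d\rangle+D_df_x(u)\ge h(u,d)$. Taking the infimum over $x\in S(u)$ gives $\langle\eta,d\rangle\ge0$ for all unit $d$, so $\eta=0$. Apply Theorem \ref{lip} to $w-v$ with $C=0$.
\end{proof}

\subsection{Common points of Fr\'echet differentiability}

Running the construction without stopping sets shows that the conclusion of Theorem \ref{lpt} can fail completely outside its range.

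\begin{theorem}\label{nowhere}
Let $1<p<2$ and $m=2$, or let $p=2$ and $m=3$. There is a Lipschitz mapping $F:\ell^p\to\R^m$ that is nowhere Fr\'echet differentiable.
\end{theorem}

\begin{proof}
Let $\Theta$ consist of the Euclidean norm. It suffices to verify (H) with $K=\emptyset$ for all patterns, and then to apply Theorem \ref{tool} with $U=\ell^p$ and $F_0=0$. In both settings $q\ge2$ and $(m-1)q>m$. So operators with $s(T)\ge\sigma$ can be treated as in Case 1 of Theorem \ref{main}.

Let $1<p<2$, and keep the constants of that proof. If $\|T\|\le1/28$, take $\psi(y)=\frac18\omega(\|y\|)\xi$ for a unit vector $\xi$. Then $\|T+\nabla\psi\|\le1/2$ and $\Gamma\ge1/16$. If $\|T\|>1/28$ and $s(T)<\sigma$, take the pattern of Lemma \ref{one} with $\delta=\delta_j$. It has $\Gamma\ge\tau/4-\delta_j\ge\eps_0$ everywhere. In both cases \eqref{ceiling} and (a) hold.

Now let $p=2$ and $m=3$. Take $\sigma=1/4$ and $\eps_0=1/32$. Choose $N_j=M_{\nu_j}\ge(1-2^{-j-1})\|\cdot\|$, so that \eqref{level} holds. With $\eps$ from Lemma \ref{full}, put $\eps_j=\min\{\eps_0,\eps,\eps^2/(2\nu_j)\}$. If $s(T)<1/4$, let $\xi$ be a unit eigenvector of $TT^*$ for its least eigenvalue $s(T)^2$, and put
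\[
\psi(y)=\tfrac1{16}\,\omega(\|P_ny\|/R)\,\beta_n(y)\,\xi.
\]
Then $\Gamma\ge\eps_0$ everywhere. Up to an error of norm at most $1/(8R)$, the derivative $\nabla\psi(y)$ equals $\xi\otimes a$, where $P_na=0$ and $\|a\|\le1/4$. Since $Ta=0$,
\[
(T+\xi\otimes a)(T+\xi\otimes a)^*=TT^*+\|a\|^2\,\xi\xi^{\mathsf T}.
\]
Only the eigenvalue belonging to $\xi$ changes, and it stays below $1/8$. Hence $\|T+\xi\otimes a\|\le\max\{\|T\|,1/2\}$. For large $R$ this gives \eqref{ceiling}, and (a) holds.
\end{proof}

\begin{remark}
The dimensions of the targets in Theorem \ref{nowhere} are the least possible, by \cite{P} and Theorem \ref{lpt}. The theorem is consistent with the existence of points of $\eps$-Fr\'echet differentiability \cite{LP,JLPS}, because the construction gives no uniform lower bound in \eqref{rough}. At a point where the index $j_k$ settles at a large value $j$, the guaranteed oscillation is only of order $\eps_j$.
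\end{remark}

\end{document}
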